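# Price Bounds as Instruments: Instance-Wise Optimal Regret in Dynamic Pricing with Smooth Feature Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a feature-based demand model is misspecified, projecting prices onto an admissible range makes them endogenous. The usual remedy, random price shocks, costs order $\sqrt N$ revenue over $N$ periods. We ask whether the projection can take the place of the shocks. In our model, demand is linear in price, and the effect of the $m$ features lies in a known Hölder ball of smoothness $s>m/2$. Contexts are i.i.d., the feature density is bounded above and below, noise is mean independent of the context, and range widths are bounded below. We propose an algorithm that uses the non-smooth part of its own greedy prices as an instrument. Under Gaussian noise, its regret is locally minimax optimal, up to constants, at every interior instance whose bounds are slack with positive probability. If $s>1$ and smooth bounds bind transversally, the optimal order is $N^{m/(2s+m)}+N^{\min\{1/2,\,3/(2s+1)\}}$. This is below $\sqrt N$ exactly when $s>5/2$, and the algorithm then uses only finitely many shocks almost surely. For one feature with an effect in a known analytic class, a transversally binding smooth bound reduces the optimal order from $\sqrt N$ to $\log^4N$.

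**Keywords:** revenue management; pricing; endogeneity; price constraints; regression kink design.

## 1 Introduction

Pricing algorithms usually work within limits set by the business, such as a cost floor or a list-price cap. Nambiar, Simchi-Levi and Wang [NSLW16] showed that these limits can corrupt demand estimation. A linear price rule is no longer linear once it is projected onto a range. It then correlates with the nonlinear part of demand, and least squares misestimates the price coefficient. Their Random Price Shock (RPS) algorithm corrects this by perturbing prices at random, at a revenue cost of order $\sqrt N$.

There is another way to read the same mechanism. Where a bound starts to bind, the price has a corner. If the features affect demand smoothly, a corner in the observed demand can only have come from the price. The bound that biases least squares therefore also carries information about the price coefficient.

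This paper asks how much that information is worth: *when can the price bounds replace the shocks, and what is the best regret when they do?* The answer is not immediate. The corner informs us only through nearby observations, and its location moves with the seller's estimates. Section 1.1 reviews related work, and Section 1.2 summarizes our answer.

### 1.1 Literature Review

For linear demand without features, the minimax regret is of order $\sqrt N$ up to logarithms [KZ14]. The RPS algorithm of [NSLW16], published in revised form as [NSLW19], attains $O(\sqrt N)$ against the best linear model when the feature effect is arbitrary.

The closest work is that of Bu, Simchi-Levi and Wang [BSLW22, BSLW]. They take the feature effect to be Hölder smooth and compare with the true optimal price. Their minimax rate is $\sqrt N\vee N^{m/(2s+m)}$ up to logarithms, and their algorithm also uses shocks. In these analyses the unconstrained optimal price is feasible, and no amount of smoothness removes the $\sqrt N$ term. The rates of [CDFW24], for a parametric contextual model, also contain $\sqrt N$.

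Experiments are known to be unnecessary in some parametric models, because of covariate variation [QB16, BBK21] or finite inventory [dBZ15]. There the greedy decisions identify the parameters at the parametric rate. We also cover weaker identification, for which it is unclear in advance whether shocks are cheaper.

We borrow three ideas.

- *Kink and discontinuity designs.* Identifying an effect from a corner in a policy rule is the regression kink design [CLPW15]. Discontinuities produced by algorithms are used for offline evaluation in [NY21].
- *Bias-aware estimation.* Our slope estimator is the optimal linear estimator of [Don94], in the residual-as-instrument form of [AKK20], which builds on [Rob88]. The modulus we use is an instance of Donoho's modulus of continuity.
- *Regret controls information.* Our lower bound extends the van Trees argument of [KZ14] to several perturbation directions at different scales.

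To our knowledge, the regret of learning online from binding price bounds in this model has not been determined before.

### 1.2 Overview of Contributions

We introduce a modulus $\tau_n$ that measures how well the constrained optimal price can be imitated by a smooth feature effect. Under the assumptions of Section 2, our Residual Instrument (RI) algorithm has regret
$$O\Big(\sum_{n\le N}\tau_n^2+N^{m/(2s+m)}\Big).$$
It needs no knowledge of $\tau_n$, and the bounds may have any shape (Theorem 1). At every regular instance, as defined in Section 2.1, no policy does better by more than a constant factor over a shrinking neighborhood (Theorem 2).

Evaluating the modulus gives the following optimal orders at regular instances. Corollary 1 and Theorem 3 give the precise conditions.

| Behavior of the bounds | Optimal order of regret |
|---|---|
| Never bind | $\sqrt N$ |
| Smooth, bind transversally, $s>1$ | $N^{m/(2s+m)}+N^{\min\{1/2,\,3/(2s+1)\}}$ |
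| Make the optimal price jump, or vary given the features | $N^{m/(2s+m)}$ |
| Smooth, bind transversally; $m=1$, analytic effect | $\log^4N$ |

The first row recovers the known worst-case rate. The second row for $s>5/2$, and the last two rows, improve on it by a power of $N$.

**Notations**

We write $\mathrm{Proj}(q,I)$ for the point of an interval $I$ closest to $q$. The norm $\|\cdot\|$ is the $L^2$ norm under the context distribution. For a sample of size $n$, $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$ and $\|u\|_n^2=\langle u,u\rangle_n$. The positive constants $c,C$ may change from line to line and never depend on $n$ or $N$.

## 2 Model

In period $i$ the seller sees a context $z_i=(x_i,\underline p_i,\bar p_i)$ and chooses a price $p_i\in[\underline p_i,\bar p_i]$. She then observes
$$d_i=f(x_i)-\beta p_i+\epsilon_i .$$
This is the quasi-linear model of [NSLW16], with $\beta=-b$.

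Let $\ell=\lceil s\rceil-1$. The Hölder ball $\mathcal H^s(L)$ consists of the functions on $[-1,1]^m$ whose derivatives of order $0,\dots,\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $L$.

**Assumption 1.**

1. The pairs $(z_i,\epsilon_i)$ are i.i.d., with $\mathrm E[\epsilon_i\mid z_i]=0$ and $\mathrm E[\epsilon_i^2\mid z_i]\le\sigma^2$.
2. The features have a density between $1/A$ and $A$ on $[-1,1]^m$. The bounds lie in $[0,1]$ and satisfy $\bar p_i-\underline p_i\ge w>0$.
3. The parameters satisfy $\beta\in B=[\underline b,\bar b]\subset(0,\infty)$ and $f\in\mathcal F$.

The seller knows $w$, $B$ and $\mathcal F$. She does not know the law $P$ of $z_i$, which is otherwise arbitrary. Until Section 4 we take $\mathcal F=\mathcal H^s(L)$ with $s>m/2$. For smaller $s$, the cost $N^{m/(2s+m)}$ of learning $f$ is already at least $\sqrt N$. The class $\mathcal F$ is compact, convex and symmetric, and we let $\bar f$ be the largest sup norm of its members.

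Unlike [NSLW16], we allow the bounds to exclude the unconstrained optimum. On the other hand, we require smoothness, and we require the noise to be mean independent of the bounds. A bound that carries hidden demand information must therefore be treated as a feature, with $f$ smooth in it.

### 2.1 Demand Learning and Pricing Policies

The unconstrained and constrained optimal prices are
$$\tilde p(x)=\frac{f(x)}{2\beta},\qquad p^*(z)=\mathrm{Proj}(\tilde p(x),[\underline p,\bar p]).$$
A policy selects $p_i$ from the history, the current context and private randomness. Its regret is
$$\mathrm{Regret}(N)=\sum_{i\le N}\mathrm E\,\mathrm{loss}(z_i,p_i),\qquad \mathrm{loss}(z,p)=\beta\big[(p-\tilde p)^2-(p^*-\tilde p)^2\big].$$
This is the expected revenue lost relative to $p^*$. An upper bound on it also holds against any other feasible rule, including the projected best linear price. For feasible $p$ and any real $q$,
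$$\mathrm{loss}(z,p)\ge\beta(p-p^*)^2,\qquad \mathrm{loss}\big(z,\mathrm{Proj}(q,[\underline p,\bar p])\big)\le\beta(q-\tilde p)^2. \tag{1}$$
The first inequality holds because $(p-p^*)(p^*-\tilde p)\ge0$. The second holds because the projection of $q$ either equals $p^*$ or lies between $q$ and $\tilde p$.

We call an instance $(P,\beta_0,f_0)$ *regular* if:

- it is interior, meaning $\underline b<\beta_0<\bar b$ and $2f_0\in\mathcal F$;
- the bounds are sometimes slack, meaning $P(\underline p<\tilde p_0<\bar p)>0$;
- the noise is $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the context.

Keeping $P$ and the noise law fixed, we define its *local minimax regret* by
$$\mathrm{Regret}^*(N)=\inf_{\text{policies}}\ \sup_{(\beta,f)\in\Theta_N}\mathrm{Regret}(N),$$
$$\Theta_N=\{(\beta,f)\in B\times\mathcal F:\ |\beta-\beta_0|+\|f-f_0\|\le3N^{-1/4}\}.$$
The policies in this infimum may know $N$, $P$, $\beta_0$ and $f_0$.

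### 2.2 What a Price Rule Reveals

Suppose the seller follows a rule $v(z)\in[0,1]$. Replacing $(\beta,f)$ by $(\beta+t,f+g)$ changes her mean demand by $g-tv$. With $n$ observations, she cannot reliably detect a change of norm below $n^{-1/2}$. For real $n\ge1$, we therefore define
$$\mathcal D_v(t)=\min_{g\in\mathcal F}\|tv-g\|,\qquad \tau_n(v)=\max\{t\in[0,n^{-1/4}]:\ \mathcal D_v(t)\le n^{-1/2}\}. \tag{2}$$
Thus $\tau_n(v)$ is the largest slope error that a smooth feature effect can conceal. It is capped at $n^{-1/4}$ because $\sqrt n$ randomized periods always deliver that accuracy. We write $\tau_n=\tau_n(p^*)$.

## 3 Residual Instrument Algorithm

The algorithm prices greedily in epochs of doubling length. After each epoch, it computes the sample version of (2) from the prices it has just charged. If these prices are informative enough, their residual from a smooth fit becomes the instrument. Otherwise it runs a short experiment.

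Let $W_n$ be the space of piecewise polynomials of degree at most $\ell$ on a grid of $\lceil n^{1/(2s+m)}\rceil^m$ equal cubes.

**Algorithm 1** Residual Instrument (RI) algorithm.

Start from any $\hat\beta\in B$ and $\hat f=0$. For $k=0,1,2,\dots$, let $n=2^k$ and do the following.

1. For $n$ periods, charge $p_i=\mathrm{Proj}\big(\hat f(x_i)/(2\hat\beta),[\underline p_i,\bar p_i]\big)$. The norm $\|\cdot\|_n$ and its inner product refer to these periods.
2. Compute $\hat\tau=\max\{t\in[0,n^{-1/4}]:\min_{g\in\mathcal F}\|tp-g\|_n\le n^{-1/2}\}$.
3. If $\hat\tau<n^{-1/4}$, let $\hat g$ attain the minimum at $t=\hat\tau$, and put $\psi=\hat\tau p-\hat g$. Set
$$\hat\beta\leftarrow\mathrm{Proj}\big(-\langle\psi,d\rangle_n/\langle\psi,p\rangle_n,\ B\big).$$
4. If $\hat\tau=n^{-1/4}$, run $\lceil\sqrt n\rceil$ more periods. In each, charge the midpoint of the range plus an independent fair shock $\Delta p_j=\pm w/2$. Set
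$$\hat\beta\leftarrow\mathrm{Proj}\Big(-\sum\nolimits_j\Delta p_jd_j\Big/\sum\nolimits_j\Delta p_j^2,\ B\Big).$$
5. Regress $d_i+\hat\beta p_i$ on $W_n$ over the $n$ greedy periods. Let $\hat f$ be the fit truncated to $[-\bar f,\bar f]$.

The minimization in Step 2 is a convex projection, whose running time we do not study. Step 4 uses the RPS estimator. In either branch, $\hat\tau$ certifies the accuracy of the new slope estimate.

**Proposition 1.** *Under Assumption 1, conditionally on earlier epochs and on the contexts in Step 1, the updated estimate satisfies $\mathrm E(\hat\beta-\beta)^2\le C\hat\tau^2$.*

### 3.1 Theoretical Analysis for Hölder Demand

**Theorem 1.** *Let Assumption 1 hold with $\mathcal F=\mathcal H^s(L)$ and $s>m/2$. For every $N$, Algorithm 1 satisfies*
$$\mathrm{Regret}(N)\le C\Big(\sum_{n\le N}\tau_n^2+N^{m/(2s+m)}\Big),$$
*where $C$ depends only on $\mathcal F,B,A,w,\sigma$. If $\tau_n=O(n^{-1/4-\delta})$ for some $\delta>0$, then almost surely the algorithm uses finitely many shocks.*

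The main difficulty is that the seller learns from her own prices, whereas $\tau_n$ concerns the unknown $p^*$. The cap in (2) resolves it. The fallback keeps her prices within order $n^{-1/4}$ of $p^*$ in mean square. Multiplied by $t\le n^{-1/4}$, this discrepancy is of order at most $n^{-1/2}$, which changes the modulus only by a constant factor. She never has to locate the corner. All proofs are in the appendix.

**A corresponding lower bound.** Both terms in Theorem 1 are necessary, instance by instance.

**Theorem 2.** *In the setting of Theorem 1, fix a regular instance with optimal price $p_0^*$. As $N\to\infty$,*
$$\mathrm{Regret}^*(N)=\Theta\Big(\sum_{n\le N}\tau_n(p_0^*)^2+N^{m/(2s+m)}\Big),$$
*with constants that may depend on the instance. Algorithm 1 attains this order uniformly over $\Theta_N$.*

To evaluate the modulus, suppose the bounds are $C^1$ functions of $x$. We say that they *bind transversally* if each of $\tilde p-\bar p$ and $\underline p-\tilde p$ has nonzero gradient at all its zeros in $[-1,1]^m$, and at least one has a zero in the interior.

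**Corollary 1.** *In the setting of Theorem 1, the regret of Algorithm 1 is at most of the following orders. At a regular instance, each is also the order of $\mathrm{Regret}^*(N)$.*

*(a) If $p^*=\tilde p$ almost surely, the order is $\sqrt N$.*

*(b) If $s>1$, and the bounds are functions of $x$ in some ball $\mathcal H^s(L')$ that bind transversally, the order is*
$$N^{m/(2s+m)}+N^{\min\{1/2,\ 3/(2s+1)\}}.$$

*(c) Suppose either that $\mathrm E\,\mathrm{Var}(p^*\mid x)>0$, or that on some open cube $p^*$ is a function of $x$ that is uniformly continuous on each side of a hyperplane $\{x_1=y_0\}$ and jumps across it. Then the order is $N^{m/(2s+m)}$.*

*In case (b) with $s>5/2$, and in case (c), almost surely only finitely many shocks are used.*

**Comparison with shock-based algorithms.** By (1), an independent shock of size $i^{-1/4}$ costs at least $\beta i^{-1/2}$. The RPS schedule therefore incurs regret $\Omega(\sqrt N)$ at every instance of our model. In case (b) it is suboptimal exactly when $s>5/2$. For example, the optimal order is $N^{1/3}$ when $m=1$ and $s=4$. For $1<s<5/2$, the corner identifies $\beta$, but too slowly to improve on shocks.

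## 4 Extension: Analytic Feature Effects

Let $m=1$ and $\varrho>1$, and let $T_j$ denote the Chebyshev polynomials. Consider
$$\mathcal A_\varrho(L)=\Big\{\sum\nolimits_{j\ge0}c_jT_j:\ |c_j|\le L\varrho^{-j}\Big\}.$$
This class is also compact, convex and symmetric. Every function analytic in a neighborhood of $[-1,1]$ belongs to such a class. We run Algorithm 1 with $W_n$ equal to the polynomials of degree at most $k_n=\lceil\frac12\log_\varrho n\rceil$.

**Theorem 3.** *Let Assumption 1 hold with $m=1$ and $\mathcal F=\mathcal A_\varrho(L)$.*

*(a) Suppose the bounds are $C^2$ functions of $x$ that bind transversally. Then Algorithm 1 has regret $O(\log^4N)$ and almost surely uses finitely many shocks. If the instance is regular, $\mathrm{Regret}^*(N)=\Theta(\log^4N)$.*

*(b) At a regular instance with $p^*=\tilde p$ almost surely, $\mathrm{Regret}^*(N)=\Theta(\sqrt N)$.*

## 5 An Example

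We apply the results to the experiment in Section 5.2 of [NSLW16], rescaling prices to $[0,1]$ where needed. The conclusions are asymptotic, and we report no simulations.

**Set up.** The feature is uniform on $[-1,1]$, the noise is Gaussian, $\beta=0.9$, and $f(x)=1+1/(2(x+1.03))$. This $f$ is analytic on $[-1,1]$, and the instance is regular for suitable $\varrho$, $L$ and $B$. The unconstrained optimal price decreases from about $9.815$ to about $0.692$.

**Results.** With the range $[0.69,10]$, the bounds never bind, and the optimal regret is $\Theta(\sqrt N)$. With the same floor and any cap in $(0.7,9.8)$, it is $\Theta(\log^4N)$. The cap lowers the attainable revenue, but it makes that revenue much easier to learn.

**Endogeneity effect.** In that experiment, greedy least squares ends at the wrong slope $0.5$ and the rule $v(x)=\max\{0.69,\,1.5-1.2x\}$. Suppose $n$ observations are collected under this fixed rule. It has a corner at $x=0.675$, so $\tau_n(v)$ is of order $\sqrt{\log^3n/n}$ by Lemma 4. Step 2 of Section A.2, applied to $v$, shows that $\hat\tau\le C\tau_n(v)$ with probability tending to one. By Proposition 1, the residual instrument then recovers $\beta$ at that rate in probability. Data generated by the rule at which least squares fails thus suffice to estimate the slope at nearly the parametric rate.

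## 6 Conclusion

When the feature effect is smooth and the noise is mean independent of the context, binding price bounds can serve as instruments. We have determined the order of the local minimax regret at every regular instance, and given one algorithm that attains it without knowing where or how the bounds bind.

Several questions remain. Our algorithm needs the smoothness class, and we do not know the cost of adapting to it. Our analysis also assumes that the price coefficient is common to all products, which is what lets information from one corner transfer to the rest of the feature space.

## A Appendix: Proofs for Theoretical Analysis

Put $\rho_n=n^{-2s/(2s+m)}$ for the Hölder class and $\rho_n=\log(en)/n$ for the analytic class. In both cases $\rho_n$ is nonincreasing, and $1/n\le\rho_n\le Cn^{-1/2-\delta}$ for some $\delta>0$. Sections A.1 and A.2, and Steps 1–3 of Section A.3, apply to both classes.

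### A.1 Proof of Proposition 1

Projecting onto $B$ cannot increase the error, so we bound the unprojected estimates.

Suppose $\hat\tau<n^{-1/4}$. By continuity, $\|\psi\|_n^2=1/n$. Since $\hat g$ is a projection onto a convex set, $\langle\psi,g-\hat g\rangle_n\le0$ for all $g\in\mathcal F$. By symmetry of $\mathcal F$,
$$H:=\langle\psi,\hat g\rangle_n\ge|\langle\psi,f\rangle_n|.$$
Also $\hat\tau\langle\psi,p\rangle_n=H+1/n>0$. Hence
$$|\hat\beta-\beta|\le\hat\tau\,\frac{H+|\langle\psi,\epsilon\rangle_n|}{H+1/n}\le\hat\tau\max\Big\{1,\Big|\sum\nolimits_i\psi_i\epsilon_i\Big|\Big\}.$$
The vector $\psi$ is fixed by the conditioning, and $\sum_i\psi_i^2=1$. Therefore $\mathrm E(\hat\beta-\beta)^2\le(1+\sigma^2)\hat\tau^2$.

Suppose $\hat\tau=n^{-1/4}$. Let $r=\lceil\sqrt n\rceil$, and let $\mu_j$ be the midpoint of the range in period $j$. The error is
$$-\frac4{rw^2}\sum\nolimits_j\Delta p_j\big(f(x_j)-\beta\mu_j+\epsilon_j\big).$$
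The terms are independent and centered. The second moment is at most $4((\bar f+\bar b)^2+\sigma^2)/(rw^2)\le C\hat\tau^2$. □

### A.2 Proof of Theorem 1

Let $\hat q_k=\hat f/(2\hat\beta)$ be the rule used in epoch $k$, and put $e_k=\mathrm E\|\hat q_k-\tilde p\|^2$. Let $\hat\tau_k$ be the value computed in that epoch, and write $n=2^k$. Each epoch starts at a stopping time, so its contexts and noises are i.i.d. and independent of the past.

**Step 1: estimation error.** By Lemma 2, choose $\phi\in W_n$ with $\|f-\phi\|_\infty\le C\sqrt{\rho_n}$. The responses in the regression are $f(x_i)+(\hat\beta-\beta)p_i+\epsilon_i$. If $\hat\Pi$ is the sample projection onto $W_n$ and $\hat\phi$ is the fit, then
$$\|\hat\phi-\phi\|_n\le C\sqrt{\rho_n}+|\hat\beta-\beta|+\|\hat\Pi\epsilon\|_n,\qquad \mathrm E\|\hat\Pi\epsilon\|_n^2\le\frac{\sigma^2\dim W_n}{n}\le C\rho_n.$$
Outside an event of probability $C/n$, Lemma 2(iv) gives $\|\hat\phi-\phi\|^2\le2\|\hat\phi-\phi\|_n^2$. On that event, truncation keeps the error bounded.

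We also have $|\hat q_{k+1}-\tilde p|\le C(|\hat f-f|+|\hat\beta-\beta|)$. Proposition 1 now yields
$$e_{k+1}\le C(\mathrm E\hat\tau_k^2+\rho_n). \tag{3}$$
Since $\hat\tau_k\le n^{-1/4}$ and $e_0\le C$, it follows that $e_k\le Cn^{-1/2}$ for all $k$.

**Step 2: the sample modulus.** We claim that
$$\mathrm E\hat\tau_k^2\le C(\tau_n^2+\rho_n). \tag{4}$$
Let $C_0$ be the constant in Lemma 2(i). Put $M=3C_0+8$ and $t=M\tau_n$. If $t\ge n^{-1/4}$, the claim is immediate. Otherwise Lemma 1(ii) gives $\mathcal D_{p^*}(t)\ge Mn^{-1/2}$.

Consider two events. The first is that Lemma 3's inequality holds for $v=tp^*$. It fails with probability at most $C(K_n/n+\sqrt n\,t^2)$. The second is that $t\|p-p^*\|_n\le n^{-1/2}$. Projection is 1-Lipschitz, so by Markov's inequality it fails with probability at most $nt^2e_k\le C\sqrt n\,t^2$.

Suppose both hold. For any $g\in\mathcal F$, choose $\phi\in V_n$ with $\|g-\phi\|_\infty\le C_0n^{-1/2}$. Then
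$$\begin{aligned}\|tp-g\|_n&\ge\|tp^*-\phi\|_n-(C_0+1)n^{-1/2}\\&\ge\tfrac12\|tp^*-\phi\|-(C_0+2)n^{-1/2}\\&\ge\Big(\frac{M-C_0}2-C_0-2\Big)n^{-1/2}=2n^{-1/2}.\end{aligned}$$
The sample distance is nondecreasing in $t$, so $\hat\tau_k<t$. Since always $\hat\tau_k^2\le n^{-1/2}$,
$$\mathrm E\hat\tau_k^2\le t^2+Cn^{-1/2}\big(K_n/n+\sqrt n\,t^2\big).$$
Lemma 2(ii) gives $K_nn^{-3/2}\le C\rho_n$, which proves (4).

**Step 3: summation.** By (1), the greedy periods of epoch $k$ cost at most $\bar b\,ne_k$. By Markov's inequality,
$$\mathbb P(\text{epoch }k\text{ uses shocks})\le\sqrt n\,\mathrm E\hat\tau_k^2. \tag{5}$$
Each period has bounded loss, so the shocked periods cost at most $Cn\,\mathrm E\hat\tau_k^2$ in expectation.

Losses are nonnegative, and epoch $k$ starts no earlier than period $2^k$. By (3), (4) and monotonicity,
$$\mathrm{Regret}(N)\le C\sum_{2^k\le N}2^k\big(\tau_{2^k}^2+\rho_{2^k}\big)\le C\sum_{n\le N}(\tau_n^2+\rho_n). \tag{6}$$
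For the Hölder class, $\sum_{n\le N}\rho_n\le CN^{m/(2s+m)}$.

If $\tau_n=O(n^{-1/4-\delta})$, then (4) makes the probabilities in (5) summable. The Borel–Cantelli lemma gives the last claim. □

### A.3 Proof of Theorem 2

Write $\tau_n=\tau_n(p_0^*)$ and $S_N=\sum_{n\le N}\tau_n^2\le2\sqrt N$, and take $N$ large.

**Step 1: the upper bound.** On $\Theta_N$ we have $\|p^*-p_0^*\|\le CN^{-1/4}$. By Lemma 1(iii), $\tau_n(p^*)\le C\tau_n$ for all $n\le N$. So (6) holds uniformly over $\Theta_N$, with the modulus of the base instance.

**Step 2: a prior with several scales.** Choose $\eta>0$ such that
$$U=\{\underline p+\eta\le\tilde p_0\le\bar p-\eta\}$$
has probability at least $\eta$. On $U$ we have $p_0^*=\tilde p_0\ge\eta$.

Put $M_{-1}=N$ and $M_k=Ne^{-4^k}$ for $k\ge0$. Whenever $M_{k+1}\ge1$, define
$$t_k=\tau_{M_{k+1}},\qquad \kappa_k=M_{k+1}t_k^2\le\sqrt{M_{k+1}}.$$
Let $\mathcal K$ be the set of such $k$ with $\kappa_k\ge64/\eta^3$.

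By Lemma 1(i), $\tau_n^2\le\kappa_k/n$ on $(M_{k+2},M_{k+1}]$, and $\tau_n^2\le e^4\kappa_0/n$ on $(M_1,N]$. The sum of $1/n$ over $(M_{k+2},M_{k+1}]$ is at most $C4^k$, and over $(M_1,N]$ it is at most $C$. Blocks with $k\notin\mathcal K$ contribute $O(\log N)$ in total. Hence
$$S_N\le C\sum_{k\in\mathcal K}4^k\kappa_k+C\log N. \tag{7}$$

For $k\in\mathcal K$, choose $g_k\in\mathcal F$ with $\|t_kp_0^*-g_k\|\le M_{k+1}^{-1/2}$. Put
$$\gamma_k=g_k/t_k,\qquad \Delta_k=\sqrt{\kappa_k/M_k}.$$
Then $\|\gamma_k-p_0^*\|^2\le1/\kappa_k$ and $\|\gamma_k\|\le2$. Moreover,
$$\Delta_k/t_k=e^{-3\cdot4^k/2},\qquad \Delta_k^2\le\frac{\sqrt{M_{k+1}}}{M_k}=N^{-1/2}e^{-4^k}.$$
Thus $\sum_k\Delta_k/t_k\le\frac12$ and $\sum_k\Delta_k\le N^{-1/4}$.

Draw independent variables $u_k$ with density $\Delta_k^{-1}\cos^2(\pi u_k/(2\Delta_k))$ on $[-\Delta_k,\Delta_k]$. This density has Fisher information $\pi^2/\Delta_k^2$. Set
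$$\beta_u=\beta_0+\sum\nolimits_ku_k,\qquad f_u=f_0+\sum\nolimits_ku_k\gamma_k.$$
By convexity and symmetry, $f_u\in\frac12\mathcal F+\frac12\mathcal F=\mathcal F$. It follows that $(\beta_u,f_u)\in\Theta_N$. Also,
$$|\tilde p_u-\tilde p_0|\le\Gamma:=\frac1{2\underline b}\sum\nolimits_k\Delta_k|\gamma_k-2\tilde p_0|,\qquad \|\Gamma\|\le CN^{-1/4}.$$

By Chebyshev's inequality, the set
$$U_k=U\cap\{\Gamma\le\eta/4\}\cap\{|\gamma_k-p_0^*|\le\eta/4\}$$
has probability at least $\eta/2$. On $U_k$, for every $u$, we have $p_u^*=\tilde p_u$ and
$$\frac{\partial p_u^*}{\partial u_k}=\frac{\gamma_k-2\tilde p_u}{2\beta_u}\le-\frac{\eta}{8\bar b}. \tag{8}$$

**Step 3: the cost of learning the slope.** Let $\mathcal R$ be the regret of any policy, averaged over this prior. We show that
$$\mathcal R\ge cS_N-C\log N. \tag{9}$$
Since $S_N\le2\sqrt N$, we may assume $\mathcal R\le\sqrt N$.

Fix $k\in\mathcal K$ and a period $i\in(M_k,M_{k-1}]$. Mean demand has derivative $\gamma_k(x)-p$ with respect to $u_k$. So the Fisher information about $u_k$ in the first $i-1$ periods is
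$$\mathcal I(u)=\sigma^{-2}\sum_{j<i}\mathrm E_u\big(\gamma_k(x_j)-p_j\big)^2.$$
Write $\gamma_k-p_j=(\gamma_k-p_0^*)+(p_0^*-p_u^*)+(p_u^*-p_j)$. By (1), the prior mean of the information satisfies
$$\mathrm E\mathcal I\le3\sigma^{-2}\big(i/\kappa_k+i\|\Gamma\|^2+\mathcal R/\underline b\big).$$
Here $\|\Gamma\|^2\le C/\kappa_k$, because $\kappa_k\le\sqrt N$. Also $i/\kappa_k\ge\Delta_k^{-2}\ge\sqrt N\ge\mathcal R$. Therefore
$$\mathrm E\mathcal I+\pi^2/\Delta_k^2\le Ci/\kappa_k.$$

For a fixed $z\in U_k$, the price that the policy would charge at $z$ in period $i$ is an estimator of $p_u^*(z)$. Apply Lemma 5(b) to $u_k$ with the other coordinates fixed, using (8). Then average over those coordinates by Jensen's inequality. The mean squared error of this price is at least $c\kappa_k/i$.

The context $z_i$ is independent of the past and of $u$, and it falls in $U_k$ with probability at least $\eta/2$. By (1), period $i$ contributes at least $c\kappa_k/i$ to $\mathcal R$.

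The blocks $(M_k,M_{k-1}]$ are disjoint. Since $M_k\ge e^3$, the sum of $1/i$ over such a block is at least $\log(M_{k-1}/M_k)-1/M_k\ge4^k/2$. Hence $\mathcal R\ge c\sum_{k\in\mathcal K}4^k\kappa_k$, and (7) gives (9).

**Step 4: the cost of learning the feature effect.** This is the standard hypercube argument [Tsy09]. Keep $\beta=\beta_0$, and divide $[-1,1]^m$ into $J^m$ equal cubes, where $J=\lceil N^{1/(2s+m)}\rceil$.

Place in each cube a rescaled copy $\chi_j$ of one smooth, $[0,1]$-valued bump supported in its interior. Choose the bump to equal one on so much of its cube that $P(\sum_j\chi_j\ne1)\le\eta/2$. With independent fair signs $\varsigma_j$, put
$$f=f_0+aJ^{-s}\sum\nolimits_j\varsigma_j\chi_j.$$
For a small constant $a$, these instances lie in $\Theta_N$, since $J^{-s}\le N^{-1/4}$. For large $N$, they satisfy $p^*=\tilde p$ on $U$.

Flipping $\varsigma_j$ changes mean demand by $2aJ^{-s}\chi_j$, whatever the price. The divergence between the two laws of the history is thus at most $Ca^2NJ^{-2s-m}$, which is below $1/2$ for small $a$. By Pinsker's inequality, their total variation distance is at most $1/2$.

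At any $z\in U$ with $\chi_j(x)=1$, the two optimal prices differ by $aJ^{-s}/\beta_0$. Any price therefore has average squared error at least $cJ^{-2s}$ there. Such contexts have total probability at least $\eta/2$. By (1), the average regret is at least $cNJ^{-2s}\ge cN^{m/(2s+m)}$.

This bound dominates the logarithmic term in (9), so the two bounds together prove the theorem. □

### A.4 Proof of Corollary 1

By Theorems 1 and 2, it suffices to evaluate $\tau_n$ for large $n$.

**(a)** Here $tp^*=tf/(2\beta)\in\mathcal F$ for $t\le2\beta$. Hence $\tau_n=n^{-1/4}$.

**(b)** We show that $\tau_n$ has order $\min\{n^{-1/4},n^{-(s-1)/(2s+1)}\}$. Summing the squares then gives the claim.

*Lower bound on $\tau_n$.* Let $u_1=\tilde p-\bar p$ and $u_2=\underline p-\tilde p$, so that $p^*=\tilde p-(u_1)_++(u_2)_+$. Fix a smooth function $\Lambda$ with $\Lambda(y)=y_+$ for $|y|\ge1$. For $0<h\le1$, put
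$$v_h=\tilde p-h\Lambda(u_1/h)+h\Lambda(u_2/h).$$
The $r$-th derivative of $y\mapsto h\Lambda(y/h)$ is $O(h^{1-r})$ for $r\ge1$. By interpolation, its $(s-\ell)$-Hölder constant is $O(h^{1-s})$ for $1\le r\le\ell$. The chain rule then shows that $v_h$ has Hölder norm $O(h^{1-s})$. Thus $ch^{s-1}v_h\in\mathcal F$.

The zero set of each $u_j$ is covered by finitely many boxes on which one partial derivative is bounded away from zero. Hence $P(|u_j|\le h)\le Ch$. The difference $v_h-p^*$ is $O(h)$ on these events and vanishes elsewhere, so $\|v_h-p^*\|\le Ch^{3/2}$. This gives
$$\mathcal D_{p^*}(ch^{s-1})\le Ch^{s+1/2}.$$
Now take $h$ to be a small multiple of $n^{-1/(2s+1)}$.

*Upper bound on $\tau_n$.* Without loss of generality, $u_1$ has an interior zero at which $\partial_1u_1\ne0$. Write $x=(y,x')$. By the implicit function theorem, for $x'$ in a fixed neighborhood there is a zero $y_0(x')$ at which $|\partial_1u_1|\ge c$. The floor is slack near these zeros.

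On the segment $|y-y_0|\le h$, the price $p^*$ therefore equals an affine function minus $(\partial_1u_1\cdot(y-y_0))_+$, up to an error $o(h)$ that is uniform in $x'$. By scaling, the $L^2[-h,h]$ distance from $y_+$ or $(-y)_+$ to the polynomials of degree at most $\ell$ is $c_\ell h^{3/2}$, with $c_\ell>0$. On the segment, every $g\in\mathcal F$ is within $Ch^s$ of such a polynomial.

For small $h$, the $L^2$ norm of $tp^*-g$ on the segment is consequently at least $h^{1/2}(cth-Ch^s)$. Take $t=Mh^{s-1}$ for a large constant $M$, and integrate the square over $x'$. We obtain
$$\mathcal D_{p^*}(Mh^{s-1})\ge ch^{s+1/2}.$$
Now take $h$ to be a large multiple of $n^{-1/(2s+1)}$.

The exponent $(s-1)/(2s+1)$ exceeds $1/4$ exactly when $s>5/2$.

**(c)** In the first case, every $g\in\mathcal F$ depends only on $x$. So $\mathcal D_{p^*}(t)^2\ge t^2\,\mathrm E\,\mathrm{Var}(p^*\mid x)$, and $\tau_n\le Cn^{-1/2}$.

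In the second case, repeat the preceding argument with a step function in place of $y_+$. The lower bound on a segment becomes $h^{1/2}(ct-Ch^s)$, which gives $\tau_n\le Cn^{-s/(2s+1)}$.

In both cases $\sum_{n\le N}\tau_n^2\le CN^{1/(2s+1)}\le CN^{m/(2s+m)}$. Since $s>1/2$, the condition for finitely many shocks also holds. □

### A.5 Proof of Theorem 3

In case (a), transversality makes $p^*$ continuous and piecewise $C^2$, with a derivative jump at an interior point. By Lemma 4, $\sum_{n\le N}\tau_n^2=\Theta(\log^4N)$. In case (b), $\tau_n=n^{-1/4}$ for large $n$, as in Corollary 1(a).

In both cases $\sum_{n\le N}\rho_n=O(\log^2N)$. The upper bounds follow from (6) and Step 1 of Section A.3. The lower bounds follow from (9). In case (a), the probabilities in (5) are summable. □

### A.6 Lemmas

**Lemma 1** (The modulus). *Let $v$ and $v'$ take values in $[0,1]$.*

*(i) $\tau_n(v)$ is nonincreasing in $n$, and $n\tau_n(v)^2$ is nondecreasing.*

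*(ii) If $M\ge1$ and $M\tau_n(v)<n^{-1/4}$, then $\mathcal D_v(M\tau_n(v))\ge Mn^{-1/2}$.*

*(iii) If $\|v-v'\|\le C_1n^{-1/4}$, then $\tau_n(v')\le(C_1+2)\tau_n(v)$.*

*Proof.* The function $\mathcal D_v$ is continuous, convex and nonnegative, and it vanishes at zero. Hence it is nondecreasing.

For (i), the constraints in (2) tighten as $n$ grows. Also, for $n'>n$, convexity shows that $\tau_n(v)\sqrt{n/n'}$ satisfies the constraints at $n'$.

For (ii), continuity gives $\mathcal D_v(\tau_n(v))=n^{-1/2}$, and the claim follows from convexity.

For (iii), let $t=(C_1+2)\tau_n(v)$. We may assume $t<n^{-1/4}$. Then (ii) gives $\mathcal D_{v'}(t)\ge\mathcal D_v(t)-t\|v-v'\|\ge2n^{-1/2}$. □

**Lemma 2** (Approximation spaces). *For either class $\mathcal F$, there are spaces $V_n$ of functions of $x$ and numbers $K_n\ge1$ with the following properties.*

*(i) In sup norm, each $g\in\mathcal F$ is within $C_0n^{-1/2}$ of $V_n$ and within $C\sqrt{\rho_n}$ of $W_n$. Also $\dim W_n\le Cn\rho_n$.*

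*(ii) On both spaces $\|\phi\|_\infty^2\le K_n\|\phi\|^2$. Moreover, $K_n\le Cn^{3/2}\rho_n$, and $K_n\le Cn^{1-\alpha}$ for some $\alpha>0$.*

*(iii) The $L^2(P)$ projection $\Pi$ onto $V_n$ satisfies $\|\Pi v\|_\infty\le Cn^{1/4}\|v\|_\infty$.*

*(iv) With probability at least $1-C/n$, every $\phi$ in either space satisfies $\|\phi\|_n^2\ge\frac12\|\phi\|^2$.*

*Proof.* For the Hölder class, let $V_n$ be the piecewise polynomials of degree at most $\ell$ on $\lceil n^{1/(2s)}\rceil^m$ equal cubes. Taylor's theorem gives (i).

On each cube $Q$, equivalence of norms and the density bounds give
$$\sup_Q\phi^2\le CP(Q)^{-1}\int_Q\phi^2\,dP.$$
The projection acts cube by cube, so this proves (iii), even without the factor $n^{1/4}$. It also allows $K_n=Cn^a$ with $a=m/(2s)<1$. Since $\rho_n=n^{-1/(1+a)}$ and $a+1/(1+a)\le3/2$ on $[0,1]$, part (ii) follows.

For the analytic class, take $V_n=W_n$. Truncating the Chebyshev series gives (i). Expanding in Legendre polynomials gives (ii) with $K_n=C(k_n+1)^2$. Then $\|\Pi v\|_\infty\le\sqrt{K_n}\,\|v\|$ gives (iii).

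By (ii), an orthonormal basis $(\varphi_j)$ of either space satisfies $\sum_j\varphi_j(x)^2\le K_n$. In particular, the dimension is at most $K_n$. Lemma 5(a) bounds the failure probability in (iv) by $2K_ne^{-n/(8K_n)}\le C/n$. □

**Lemma 3** (Sample distance). *Let $v$ be a fixed bounded function of $z$. With probability at least $1-C(K_n/n+\sqrt n\,\|v\|_\infty^2)$, every $\phi\in V_n$ satisfies*
$$\|v-\phi\|_n\ge\tfrac12\|v-\phi\|-n^{-1/2}.$$

*Proof.* Let $r=v-\Pi v$, and let $\xi$ be the vector with entries $\langle r,\varphi_j\rangle_n$. These entries are centered, so $\mathrm E|\xi|^2\le K_n\|r\|^2/n$. Thus $|\xi|^2\le\|r\|^2/16$, except with probability $16K_n/n$.

By Chebyshev's inequality, $\|r\|_n^2\ge\frac12\|r\|^2-1/n$, except with probability
$$\frac{\|r\|_\infty^2\|r\|^2/n}{(\|r\|^2/2+1/n)^2}\le\frac{\|r\|_\infty^2}2\le C\sqrt n\,\|v\|_\infty^2.$$

Suppose these two events and the event of Lemma 2(iv) hold. With $\zeta=\Pi v-\phi$,
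$$\begin{aligned}\|v-\phi\|_n^2&\ge\|r\|_n^2-2|\xi|\,\|\zeta\|+\tfrac12\|\zeta\|^2\\&\ge\|r\|_n^2-4|\xi|^2+\tfrac14\|\zeta\|^2\\&\ge\tfrac14\big(\|r\|^2+\|\zeta\|^2\big)-1/n=\tfrac14\|v-\phi\|^2-1/n.\end{aligned}$$
Taking square roots proves the lemma. □

**Lemma 4** (Corners and analytic functions). *Let $\mathcal F=\mathcal A_\varrho(L)$. Suppose $v:[-1,1]\to[0,1]$ is continuous and piecewise $C^2$, and $v'$ jumps at an interior point. Then $\tau_n(v)=\Theta\big(\sqrt{\log^3n/n}\big)$.*

*Proof.* Integrating $v(\cos\theta)$ by parts twice shows that the Chebyshev coefficients of $v$ are $O((1+j)^{-2})$. Its truncation $v^{(k)}$ at degree $k$ therefore satisfies $\|v-v^{(k)}\|\le Ck^{-3/2}$.

Take $k=\lfloor\frac14\log_\varrho n\rfloor$ and $t=c\sqrt{\log^3n/n}$ with $c$ small. For large $n$, we have $tv^{(k)}\in\mathcal F$ and $t\|v-v^{(k)}\|\le n^{-1/2}$. This proves the lower bound on $\tau_n(v)$.

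For the upper bound, let $G(\theta)=v(\cos\theta)\sin\theta$ on the circle. Its derivative has finitely many nonzero jumps $J_r$, at distinct points $\theta_r$, and there is at least one. Two integrations by parts and the Riemann–Lebesgue lemma show that its Fourier coefficients satisfy
$$|\hat G_j|=\frac1{2\pi j^2}\Big|\sum\nolimits_rJ_re^{-\mathrm ij\theta_r}+o(1)\Big|.$$
The average of $|\sum_rJ_re^{-\mathrm ij\theta_r}|^2$ over $k+2\le j\le2k+1$ tends to $\sum_rJ_r^2>0$. Hence $\sum_{j>k+1}|\hat G_j|^2\ge ck^{-3}$ for large $k$.

If $\phi$ is a polynomial of degree at most $k$, then $\phi(\cos\theta)\sin\theta$ is a trigonometric polynomial of degree at most $k+1$. Substituting $x=\cos\theta$ and using $\sin\theta\ge\sin^2\theta$ on $[0,\pi]$, we get
$$\|v-\phi\|^2\ge c\int_{-\pi}^{\pi}\big(G(\theta)-\phi(\cos\theta)\sin\theta\big)^2d\theta\ge ck^{-3}.$$
By Lemma 2(i), $\mathcal D_v(t)\ge ctk_n^{-3/2}-C_0n^{-1/2}$. This proves the upper bound. □

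**Lemma 5** (Quoted results).

*(a) (Matrix Chernoff bound, [Tro12].) Let $X_1,\dots,X_n$ be independent positive semidefinite $d\times d$ matrices with $\lambda_{\max}(X_i)\le R$, and let $\mu=\lambda_{\min}(\sum_i\mathrm EX_i)$. Then*
$$\mathbb P\Big(\lambda_{\min}\Big(\sum\nolimits_iX_i\Big)\le\mu/2\Big)\le d\,e^{-\mu/(8R)}.$$

*(b) (Van Trees inequality, [GL95].) Let $\theta$ have an absolutely continuous prior density on a compact interval that vanishes at the endpoints and has Fisher information $\mathcal I_0$. Suppose the likelihood is continuously differentiable in $\theta$, with centered score and Fisher information $\mathcal I(\theta)$. For any continuously differentiable $\Psi$ and any estimator $\hat\Psi$,*
$$\mathrm E\big(\hat\Psi-\Psi(\theta)\big)^2\ge\frac{(\mathrm E\Psi'(\theta))^2}{\mathrm E\mathcal I(\theta)+\mathcal I_0}.$$
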